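# The Optimal Sample Complexity of Learning a Mixture of Two Graphs from Epidemic Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unlabeled cascades are needed to learn a balanced mixture of two undirected graphs on $N$ nodes. Let $\Delta$ be the separation, $p_{\min}$ the minimum weight, $\epsilon$ the precision and $\delta$ the failure probability. Hoffmann, Basu, Goel and Caramanis proved an upper bound of $O(N\epsilon^{-2}\Delta^{-4}p_{\min}^{-6}\log(N/\delta))$ and a lower bound of $\Omega(N\Delta^{-2})$. Under the same assumptions, we give a polynomial-time algorithm that, for $N\ge\ln^2(e/\Delta)$, uses
$$O\left(\frac{N}{\epsilon^2}\left(\frac{1}{\Delta^4\ln(e/\Delta)}+\frac{1}{\Delta\,p_{\min}}\right)\log\frac N\delta\right)$$
cascades. We prove that this is optimal in all five parameters once $\Delta$ and $p_{\min}$ are below an absolute constant.

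We also characterize the learnable mixtures of directed graphs, apart from one three-node configuration, and find their worst-case sample complexity.

## 1 Introduction

A cascade records how a disease, a rumor or a post has moved through a network. Guarantees for recovering a single network from cascades were given by Netrapalli and Sanghavi [9] in discrete time, and by Abrahao et al. [1] and Daneshmand et al. [3] in continuous time.

Different kinds of content may spread over the same nodes with different probabilities. Hoffmann, Basu, Goel and Caramanis [5] modeled this by a mixture of two graphs with hidden labels. They showed that a balanced, separated mixture can be learned whenever the union of the graphs is connected and has at least three edges. Their upper and lower bounds differ polynomially in $1/\epsilon$, $1/\Delta$ and $1/p_{\min}$. They also asked which directed graphs can be learned.

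Later work includes an EM method for mixtures of independent cascade models [10] and identifiability results for a mixture model with node-level mixing weights [11]. We know of no published improvement of the bounds in [5]. Near-optimal bounds are known for mixtures of product distributions [4], but there every coordinate is observed. In a cascade, the edges that can be observed depend on the outcomes of other edges.

The closest techniques outside [5] come from crowdsourcing. Bonald and Combes [2] recover a worker's reliability from three pairwise correlations, by the identity that also underlies [5]. Their lower bound shrinks one strong coordinate and enlarges the weak ones, and we borrow this perturbation. Ma et al. [8] recover a vector from pairwise products on a connected graph with an odd cycle, and we use this principle for directed graphs. Our main new ingredient is a trade-off specific to cascades: an edge that is hard to cross must be informative about the label.

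### 1.1 Contributions

Theorem numbers for [5] refer to its June 2019 arXiv version.

**Recovery:** We replace the factor $\Delta^{-4}p_{\min}^{-6}$ in [5, Theorems 1 and 5] by $\Delta^{-4}/\ln(e/\Delta)+(\Delta p_{\min})^{-1}$. When $p_{\min}=\Delta$, this takes $\Delta^{-10}$ below $\Delta^{-4}$. When $p_{\min}$ is constant, it saves a factor $\ln(e/\Delta)$.

**Sample Complexity:** We prove a matching lower bound, including both logarithms. Its first term holds even for 4-regular graphs. Hence the $\Delta^{-2}$ rate stated in [5, Theorem 2] for minimum degree three cannot hold.

**Extensions:** We give a necessary and sufficient condition for learning directed graphs that have no closed triangle (defined in Section 3.2). Every strongly connected graph on at least four nodes satisfies it.

## 2 Preliminaries

The model is that of [5].

### 2.1 Mixture Model

Two undirected graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ have weights $p_e,q_e\in[0,1]$, with weight zero on non-edges. Every nonzero weight is at least $p_{\min}$. Write $N=|V|$, $E=E_1\cup E_2$ and $G=(V,E)$. For $e\in E$, define the *mean*, *gap* and *strength*
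$$m_e=\frac{p_e+q_e}{2},\qquad d_e=\frac{p_e-q_e}{2},\qquad s_e=\frac{d_e^2}{m_e}.$$

### 2.2 Dynamics and Observations

Each cascade draws a uniform label $z\in\{-1,1\}$ and an independent uniform source, which is infected at time $0$. A node infected at time $t$ *tests* each edge $e$ leading to a node not infected by time $t$, and is then removed. The test succeeds with probability $m_e+zd_e$, in which case the other endpoint is infected at time $t+1$. A *sample* lists the source and all successful tests, with their directions and times. The label is hidden.

No edge is tested twice. So, as in [6], we may draw variables $x_e\sim\mathrm{Bernoulli}(m_e+zd_e)$ in advance, independently given $z$, and let a test of $e$ succeed when $x_e=1$.

### 2.3 Learning Objective

The learner knows $p_{\min}$ and the separation $\Delta\in(0,1]$ defined in Condition 2 below. Fix $\epsilon<\min(\Delta,p_{\min})$ and $\delta\le1/4$. To *learn* the mixture is to estimate all weights with error less than $\epsilon$, up to exchanging the two graphs, with probability at least $1-\delta$.

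### 2.4 Which mixtures are hard to learn?

Means are easy to estimate. Gaps appear through the covariances $\operatorname{Cov}(x_e,x_f)=d_ed_f$, and three of these give
$$d_e^2=\frac{(d_ed_f)(d_ed_g)}{d_fd_g}.$$
The difficult case has $d_e$ constant and $d_f,d_g$ of order $\Delta$. The denominator is then needed to precision $\epsilon\Delta^2$, which costs $\epsilon^{-2}\Delta^{-4}$ cascades per source.

We save samples by averaging over several pairs $(f,g)$ that a cascade can reach from $e$. If nearby weights are constant, about $\ln(1/\Delta)$ pairs are reached often enough. Smaller weights leave fewer pairs within reach, but also reduce their variance. Finally, an edge with $m_f<\Delta/2$ belongs to only one graph. Then $|d_f|=m_f$, and a single covariance determines $|d_e|$.

## 3 Main Results

Throughout, implicit constants are absolute unless marked otherwise, and
$$L=\min\{N,\ln(e/\Delta)\},\qquad \lambda=\min\{\Delta^4L,\ \Delta p_{\min}\},\qquad \ell=\ln(N/\delta).$$

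### 3.1 Balanced Mixture of Undirected Graphs

We keep the two conditions of [5].

**Condition 1.** $G$ is connected and $|E|\ge3$.

**Condition 2.** $|p_e-q_e|\ge\Delta$ for all $e\in E_1\cap E_2$.

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 1 learns the mixture in polynomial time from*
$$O\left(\frac{N}{\epsilon^2}\left(\frac1{\Delta^4L}+\frac1{\Delta p_{\min}}\right)\log\frac N\delta\right)$$
*cascades.*

### 3.2 Extensions

Now let $G$ be directed and loopless, so that a node tests its outgoing arcs. We use the following terms.

- A *sink* is a node with no outgoing arc.
- A node is *rich* if it can reach at least three other nodes, and *poor* otherwise.
- A *closed triangle* is a set of three pairwise adjacent nodes that no arc leaves.
- The *relay graph* $H$ is the undirected graph on the non-sinks that joins $a$ and $u$ whenever $G$ contains $a\to u\to b$ with $b\ne a$.

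**Condition 3.** $H$ is connected and some node is rich.

For $\epsilon<\Delta\le\beta\le1/4$, let $\mathcal D(G)$ be the set of balanced mixtures with union $G$ that satisfy Condition 2 and have all nonzero weights in $[\beta,1-\beta]$.

**Theorem 2.** *Let $G$ be a directed graph with at least one arc and no closed triangle.*

1. *If Condition 3 fails, two mixtures in $\mathcal D(G)$ have the same cascade distribution and are not related by exchanging the graphs.*
2. *If Condition 3 holds, a polynomial-time algorithm that does not know $G$ learns every mixture in $\mathcal D(G)$ from $O_\beta(N\epsilon^{-2}\Delta^{-4}\log(N/\delta))$ cascades.*

### 3.3 Lower Bounds

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following properties.*

1. *Let $\Delta,p_{\min}\le c_0$ and $N\ge\ln^2(e/\Delta)$. Any algorithm that learns all mixtures satisfying Conditions 1 and 2 needs*
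$$\Omega\left(\frac{N}{\epsilon^2}\left(\frac1{\Delta^4L}+\frac1{\Delta p_{\min}}\right)\log\frac N\delta\right)$$
*cascades. The first term is needed even if $E_1=E_2$ is a known 4-regular graph.*
2. *Let $\Delta\le\beta\le c_0$ and $N\ge9$. For some $G$ covered by Theorem 2(2), learning $\mathcal D(G)$ needs $\Omega(N\epsilon^{-2}\Delta^{-4}\log(N/\delta))$ cascades.*

**Remark on Minimum Degree Three:** Theorem 2 of [5] and its footnote state a bound of $O(N\epsilon^{-2}\Delta^{-2}\log(N/\delta))$ for directed or undirected graphs of minimum (out-)degree three. Theorem 3(1), with $p_{\min}=c_0$ and $\Delta\to0$, rules this out. It applies to directed graphs too, because replacing each edge by two opposite arcs of the same weight preserves the cascade distribution.

## 4 Balanced Mixture of Undirected Graphs

This section proves Theorem 1. Fix a small absolute constant $c$ and then a large absolute constant $C$. Set
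$$\eta=c\epsilon,\qquad n=\left\lceil\frac{C\ell}{\eta^2\lambda}\right\rceil,\qquad \rho_e=\frac{\eta}{|d_e|}.$$
We aim for relative error $O(\rho_e)$ in $d_e$.

An edge in both graphs has $|d_e|\ge\Delta/2$. Any other edge has $|d_e|=m_e\ge p_{\min}/2$. Also $\Delta L\le1$, so $\lambda\le\Delta^3$. Therefore
$$d_e^2\le s_e\le|d_e|\le m_e,\qquad s_e\ge\min\left\{\frac{\Delta^2}4,\frac{p_{\min}}2\right\}\ge\frac{\lambda}{4\Delta},\qquad 2\eta\le\rho_e\le2c.\tag{1}$$

### 4.1 Overview of Algorithm 1

The algorithm estimates each gap twice. The first pass finds the strengths within a factor of two. The second uses them to choose and weight the pairs to be averaged. The estimate $\hat C_{ef}$ of $d_ed_f$ and the procedure LearnGap are defined in Section 4.2.

> **Algorithm 1**
>
> 1. Draw $6Nn$ cascades. Form three disjoint batches, each with $n$ cascades from every source.
> 2. *(Batch 1.)* For each pair $e=\{u,v\}$, fix an endpoint $u$. Let $\hat m_e$ be the fraction of cascades from $u$ in which $u$ infects $v$. Take the pairs with $\hat m_e>0$ as the edges.
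> 3. *(Batch 2.)* For each edge, set $\hat s_e=\mathrm{LearnGap}(e,0)^2/\hat m_e$.
> 4. *(Batch 3.)* For each edge, set $|\hat d_e|=\mathrm{LearnGap}(e,\Delta^2L/128)$.
> 5. *(Batch 3.)* Fix the sign of one $\hat d_e$. Along a spanning tree of the line graph of $G$, impose $\operatorname{sgn}(\hat d_e\hat d_f)=\operatorname{sgn}\hat C_{ef}$.
> 6. Return $\hat m_e\pm\hat d_e$ on edges and zero elsewhere.

If a step is undefined, the output is arbitrary. An event is *likely* if it fails with probability at most $e^{-10\ell}$, conditionally on the earlier batches. Claim 1 and Lemmas 1 and 2 below are concentration bounds, proved in Appendix A.

### 4.2 Learning Means, Products and Gaps

#### 4.2.1 Means

**Claim 1.** *For each $e\in E$, it is likely that*
$$|\hat m_e-m_e|\le\eta|d_e|.\tag{2}$$

From now on we condition on a first batch satisfying (2) for all edges. Step 2 then recovers $E$ exactly.

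Call $e$ *light* if $\hat m_e<\Delta/3$, and *heavy* otherwise. A light edge has $m_e<\Delta/2$, so it lies in only one graph. A heavy edge has $m_e\ge\Delta/4$. Hence
$$e\text{ light}\ \Rightarrow\ |d_e|=m_e,\qquad\quad e\text{ heavy}\ \Rightarrow\ |d_e|\ge\frac\Delta4\ \text{ and }\ s_e\ge\frac{\Delta^2}{16}.\tag{3}$$

#### 4.2.2 Products along a route

A *route* from an edge $e$ to an edge $f$ is a shortest path in $G$ that starts at an endpoint $u$ of $e$, does not use $e$, and has $f$ as its last edge. Its *stem* $P$ consists of the edges before $f$. Its *reach* is
$$\pi=\frac12\prod_{g\in P}p_g+\frac12\prod_{g\in P}q_g.$$
Adjacent edges have a one-edge route, of reach $1$.

Consider a cascade with source $u$. The node at distance $i$ along the route cannot be infected before time $i$. By induction, if the first $i$ edges of the route all have $x_g=1$, the next one is tested at time $i$. So the sample reveals whether $x_g=1$ for all $g\in P$, and in that case it reveals $x_f$. It always reveals $x_e$.

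Let $\hat C_{ef}$ be the average of $(x_e-\hat m_e)(x_f-\hat m_f)$ over the cascades of the current batch that have source $u$ and $x_g=1$ for all $g\in P$. This selection may favor one label. That causes no bias, because $(x_e-m_e)(x_f-m_f)$ has mean $d_ed_f$ under *each* label.

**Lemma 1.** *Let $h$ be any edge. If a route from $e$ to $f$ satisfies $\pi s_es_f\ge2^{-10}\lambda d_h^2$, then it is likely that*
$$\left|\frac{\hat C_{ef}}{d_ed_f}-1\right|\le2\rho_h.$$
*By (1), the hypothesis holds with $h=e$ whenever $\pi\ge\Delta/4$.*

#### 4.2.3 Pooling pairs

Call the strength estimates *good* if $s_f/2\le\hat s_f\le2s_f$ for all $f\in E$.

**Lemma 2.** *Suppose the strength estimates are good. Let $(g_i,h_i)$ be edge-disjoint pairs of adjacent edges, chosen before batch 3. Let $w_i$ be proportional to $\hat s_{g_i}\hat s_{h_i}$, with $\sum_iw_i=1$. If $W:=\sum_is_{g_i}s_{h_i}\ge2^{-14}\lambda$, then in batch 3 it is likely that*
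$$\left|\sum_iw_i\frac{\hat C_{g_ih_i}}{d_{g_i}d_{h_i}}-1\right|\le4\eta.$$

The pairs will come from a *fan* of $e$. This is a tree with at least $\max\{2,L/4\}$ edges, rooted at an endpoint of $e$, in which every path from the root is a route from $e$. An edge with no fan is *exceptional*.

**Claim 2.** *If $e$ is exceptional, then $E=\{e,f,g\}$, with both $f$ and $g$ adjacent to $e$.*

*Proof.* Let $e=\{u,v\}$. If $N\ge5$, run breadth-first search from $u$ and $v$ simultaneously. This gives two trees with $N-2$ edges in total, whose root paths are routes. The larger has at least $\lceil(N-2)/2\rceil\ge\max\{2,N/4\}$ edges, so it is a fan.

If $N\le4$, two edges suffice for a fan. So $u$ and $v$ have degree at most two. A neighbor $a\ne v$ of $u$ has no neighbor $b\notin\{u,v\}$, since otherwise $u,a,b$ would be a fan. The same holds at $v$. Thus every edge meets $e$, and Condition 1 gives the claim. ∎

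A tree with an even number of edges splits into pairs of adjacent edges, a special case of a theorem of Kotzig [7]. To find the pairs, take the edge at a deepest leaf. Pair it with a sibling edge if there is one, and with its parent edge otherwise. Remove both and repeat.

> **LearnGap$(e,\tau)$**
>
> 1. If $e$ is light, return $\hat m_e$.
> 2. Scan the edges $f_1,f_2,\dots$ of a fan of $e$ in breadth-first order. Stop at the first $k$ such that either $f_k$ is light, or $k\ge2$ and $\sum_{i\le k}\hat s_{f_i}\ge\tau$.
> 3. If $f_k$ is light, return $|\hat C_{ef_k}|/\hat m_{f_k}$.
> 4. Otherwise, take the tree formed by $f_1,\dots,f_k$. If $k$ is odd, discard the edge of smallest $\hat s$ among those with an endpoint of degree one in this tree. Split the remaining edges into adjacent pairs $(g_i,h_i)$. With $w_i$ as in Lemma 2, return $|R|^{-1/2}$, where
> $$R=\sum_iw_i\frac{\hat C_{g_ih_i}}{\hat C_{eg_i}\hat C_{eh_i}}.$$

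Routes from $e$ follow the original fan. When $\tau=0$, the scan stops by $k=2$ and there is at most one pair, so no strength estimates are needed.

For an exceptional edge, scan $f$ and $g$. If neither is light, use them as the only pair. If they are not adjacent, then $G$ is the path $f,e,g$, and $\hat C_{fg}$ uses the route with stem $\{e\}$.

### 4.3 Correctness of Algorithm 1

The next lemma is the trade-off described in Section 2.4. The scan collects enough strength before its routes become hard to traverse.

**Lemma 3.** *Let $e$ be heavy and not exceptional. Suppose either that $\tau=0$, or that $\tau=\Delta^2L/128$ and the strength estimates are good. Then:*

1. *The scan stops, and the routes to $f_1,\dots,f_k$ all have reach at least $\Delta/4$.*
2. *If $\tau>0$ and $f_k$ is heavy, the pairs satisfy $W\ge2^{-14}\Delta^4L$.*

*Proof.* The scan clearly stops if $\tau=0$ or the fan contains a light edge. Otherwise (3) shows that the fan has total estimated strength at least $(L/4)(\Delta^2/32)=\tau$, so the scan stops in this case too.

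Every stem in question consists of edges among $f_1,\dots,f_{k-1}$, which are heavy. If $k\le2$, each reach is $1$ or $m_{f_1}\ge\Delta/4$. If $k\ge3$, the scan did not stop at $k-1$, so
$$\sum_{i<k}s_{f_i}\le2\tau=\frac{\Delta^2L}{64}\le\frac\Delta{64}.$$
For $f=f_i$ with $i<k$, this and (3) give $|d_f|/m_f=s_f/|d_f|\le1/16$. Using $1/t\ge e^{-t}$ for $t>0$, we get
$$\min(p_f,q_f)\ge\frac{m_f}2=\frac{d_f^2}{2s_f}\ge\frac{\Delta^2}{32s_f}\ge\exp\left(-\frac{32s_f}{\Delta^2}\right).$$
Multiplying along a stem gives $\pi\ge e^{-L/2}\ge\Delta/e\ge\Delta/4$.

For the second statement, note that a tree with at least three edges has at least two edges with an endpoint of degree one. So the discarded edge carries at most half of the estimated strength. The paired edges therefore have total true strength at least $\tau/4$. By (3), $s_gs_h\ge(\Delta^2/32)(s_g+s_h)$ for heavy $g,h$. Hence $W\ge\Delta^2\tau/128=2^{-14}\Delta^4L$. ∎

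**Lemma 4.** *Suppose the likely events of Lemmas 1 and 2 occur for the estimates that Algorithm 1 uses. Then the strength estimates are good. Moreover, up to a global sign, $|\hat d_e-d_e|=O(\eta)$ for all $e\in E$.*

*Proof.* Consider a call to LearnGap in either pass. If $e$ is light, the result has relative error at most $\eta$, by (2) and (3).

Let $e$ be heavy. All routes from $e$ that are used have reach at least $\Delta/4$. This follows from Lemma 3, or from Claim 2 if $e$ is exceptional. By Lemma 1, every $\hat C_{ef_i}$ has relative error at most $2\rho_e$. If $f_k$ is light, then $\hat m_{f_k}$ estimates $|d_{f_k}|$ with relative error at most $\eta$, so the result has relative error $O(\rho_e)$.

Otherwise put $A_i=\hat C_{g_ih_i}/(d_{g_i}d_{h_i})$. For adjacent pairs, Lemma 1 gives $|A_i-1|\le4c$.

If $e$ is exceptional, the route between $f$ and $g$ has reach at least $m_e\ge d_e^2$. Also $s_fs_g\ge\Delta^4/256\ge2^{-10}\lambda$, because $L\le N\le4$. Lemma 1 with $h=e$ then gives $|A_1-1|\le2\rho_e$.

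In all cases the $A_i$ are positive, so
$$d_e^2R=(1+O(\rho_e))\sum_iw_iA_i.\tag{4}$$

In the first pass, (4) is $1+O(c)$. Thus every first-pass result has relative error $O(c)$, and the strength estimates are good when $c$ is small.

In the second pass, $\sum_iw_iA_i=1+O(\rho_e)$. We have just shown this for exceptional edges, and Lemmas 2 and 3 give it for the others. So every second-pass result has relative error $O(\rho_e)$, which is absolute error $O(\eta)$.

Finally, for adjacent edges $\hat C_{ef}$ has relative error at most $4c<1$. Step 5 therefore finds all signs up to a global one. ∎

### 4.4 Finite Sample Complexity

*Proof of Theorem 1.* By a Chernoff bound, every node is the source at least $3n$ times, except with probability $Ne^{-3n/4}\le\delta/2$. Given the sources, the batches are independent. The analysis uses at most $N^5$ likely events, so the probability that any of them fails is at most $N^5e^{-10\ell}\le\delta/2$.

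By (2) and Lemma 4, all weights then have error $O(c\epsilon)$, which is less than $\epsilon$ for small $c$. The number of cascades is $6Nn=O(N\ell/(\epsilon^2\lambda))$. Each call to LearnGap needs one breadth-first search and $O(N)$ empirical averages, so the running time is polynomial. ∎

## 5 Extensions

In a directed graph, a cascade need not be able to reach many arcs near a given one. The logarithmic saving then disappears, as Theorem 3(2) shows.

To prove Theorem 2, we list four local configurations that determine a product $d_ed_f$. A rich node supplies three arcs with all three products determined. The relay graph carries this information to every other arc in a bounded number of steps. Appendix C gives the proof.

**Corollary 1.** *Theorem 2(2) applies to every weakly connected directed graph in which all nodes are rich. This includes weakly connected graphs of minimum out-degree three and strongly connected graphs on at least four nodes.*

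*Proof.* Such a graph has no sink and no closed triangle. Consider an arc $a\to u$. If $u$ has an out-neighbor other than $a$, then $a$ and $u$ are adjacent in $H$. Otherwise $u\to a$, and the rich node $a$ has an out-neighbor other than $u$, so they are again adjacent in $H$. Thus $H$ is connected. ∎

## 6 Conclusion

For balanced mixtures of two undirected graphs, Theorems 1 and 3 determine the sample complexity up to an absolute constant, provided $N\ge\ln^2(e/\Delta)$ and $\Delta,p_{\min}\le c_0$. The upper bound holds without these restrictions. We have not treated unequal priors or directed graphs with closed triangles.

## Appendix A. Estimators: Proofs

We use Bernstein's inequality in the following form. Suppose independent variables are bounded by $B$ in absolute value and their second moments sum to at most $\nu$. Then their sum is within $O(\sqrt{\nu\ell}+B\ell)$ of its mean, except with probability $e^{-11\ell}$.

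*Proof of Claim 1.* The error is $O(\sqrt{m_e\ell/n}+\ell/n)$. By (1), its ratio to $|d_e|$ is $O(\sqrt\xi+\xi)$, where $\xi=\ell/(ns_e)\le4\eta^2/C$. This is at most $\eta$ for large $C$. ∎

For distinct edges $e,f$, let $X_{ef}=(x_e-\hat m_e)(x_f-\hat m_f)$ in a fresh cascade. Given $z$, the two factors are independent. By (2), the first has mean $zd_e(1+t)$ with $|t|\le\eta$. Its second moment is at most $\mathbb E[x_e\mid z]+\hat m_e\le4m_e$. The same holds for the second factor, so
$$|X_{ef}|\le1,\qquad\left|\frac{\mathbb E[X_{ef}\mid z]}{d_ed_f}-1\right|\le3\eta,\qquad\mathbb E[X_{ef}^2\mid z]\le16m_em_f.\tag{5}$$

*Proof of Lemma 1.* Let $\xi=\ell/(n\pi s_es_f)$, so that $\xi\le2^{10}\rho_h^2/C$. Since $n\pi\ge\ell/\xi$, a Chernoff bound shows that at least $n\pi/2$ cascades are selected, except with probability $e^{-11\ell}$.

Condition on all labels and all stem variables. The stem contains neither $e$ nor $f$, so the selected terms are independent and satisfy (5). Their average is within
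$$O\left(\sqrt{\frac{m_em_f\ell}{n\pi}}+\frac{\ell}{n\pi}\right)$$
of its conditional mean. Since $|d_ed_f|\ge s_es_f$, the total relative error is at most $3\eta+O(\sqrt\xi+\xi)$. We have $3\eta\le3\rho_h/2$, so this is at most $2\rho_h$ for large $C$. ∎

*Proof of Lemma 2.* Put $\sigma_i=s_{g_i}s_{h_i}$. Good estimates give $w_i\le16\sigma_i/W$. The pooled estimate is a sum of terms $w_iX_{g_ih_i}/(nd_{g_i}d_{h_i})$, with $n$ terms for each $i$.

Condition on all labels. The terms are then independent, because two terms from the same cascade involve disjoint edges. By (5), the mean of the sum is within $3\eta$ of $1$. Each term is bounded by $w_i/(n\sigma_i)\le16/(nW)$, and the second moments sum to at most
$$\sum_i\frac{16w_i^2}{n\sigma_i}\le\frac{256}{nW}.$$
Since $\ell/(nW)\le2^{14}\eta^2/C$, the deviation is at most $\eta$ for large $C$. ∎

## Appendix B. Lower Bounds

Set $\mu=2^{-27}$, $c_0=\mu/8$ and $\theta=8\epsilon/\mu\le1$. We have not optimized these constants. All graphs in this appendix have maximum degree at most four, counting both incoming and outgoing arcs if they are directed. All edges satisfy $0<d_f\le m_f\le\mu$.

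### B.1 A divergence bound

For a sample $\omega$, let $J$ be the set of tested edges, $\Lambda\subseteq J$ the set of successful ones, and $k=|\Lambda|$. Define
$$y_f=\begin{cases}d_f/m_f&f\in\Lambda,\\-d_f/(1-m_f)&f\in J\setminus\Lambda,\end{cases}\qquad y_S=\prod_{f\in S}y_f.$$
Let $Q$ be the cascade distribution of the single graph with weights $m_f$. The mixture has distribution
$$P(\omega)=Q(\omega)\Phi(\omega),\qquad\Phi=\frac12\prod_{f\in J}(1+y_f)+\frac12\prod_{f\in J}(1-y_f)=\sum_{S\subseteq J,\ |S|\text{ even}}y_S.\tag{6}$$
This identity needs only $0<m_f<1$.

Given an edge $e$ and an edge set $U\not\ni e$, the *$(e,U)$-perturbation* divides $d_e$ by $1+\theta$ and multiplies $d_f$ by $1+\theta$ for every $f\in U$. The means are unchanged. Call a set $S$ of even size *affected* if $|S\cap U|\ne|S\cap\{e\}|$. Let $Y(\omega)$ be the largest $|y_S|$ over affected $S\subseteq J$, or zero if there is none.

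**Lemma 5.** *Let $P'$ be the perturbed distribution and $\kappa(\omega)=\prod_{f\in\Lambda}(m_f/\mu)\le1$. Then*
$$\mathrm{KL}(P'\|P)\le\frac{2^{21}\theta^2}{N}\,\Sigma,\qquad\text{where }\ \Sigma=\sum_\omega2^{-7k}\kappa(\omega)Y(\omega)^2.$$
*Moreover, for each node $v$ and integer $j\ge0$, the samples that infect $v$ and have $k=j$ satisfy $\sum2^{-7k}\le4^{-j}$.*

*Proof.* Each $y_f$ lies in $[-1/2,1]$, so $\Phi\ge2^{-|J|-1}$. The perturbation multiplies $y_S$ by $(1+\theta)^t$, where $t=|S\cap U|-|S\cap\{e\}|\in[-1,|J|]$. By convexity in $\theta$ for $t\ge0$, and directly for $t=-1$, we have $|(1+\theta)^t-1|\le2^{|J|}\theta$. Hence $|\Phi'-\Phi|\le4^{|J|}\theta Y$.

At most $k+1$ nodes are infected, so $|J|\le4(k+1)$ and
$$\frac{(\Phi'-\Phi)^2}{\Phi}\le2\cdot32^{|J|}\theta^2Y^2\le2^{21+20k}\theta^2Y^2.$$
The first statement follows from $Q(\omega)\le\mu^k\kappa(\omega)/N$ and $\mathrm{KL}\le\chi^2=\sum_\omega Q(\Phi'-\Phi)^2/\Phi$.

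For the second, a sample is determined by $\Lambda$ and its source. The set $\Lambda$ is connected, so it is traced by a closed walk of length $2j$ from $v$, ignoring directions. There are at most $4^{2j}$ such walks and at most $j+1\le2^j$ possible sources. This gives at most $32^j$ samples. ∎

**Lemma 6.** *Suppose a mixture has distinct edges $e_1,\dots,e_K$ of gap $\mu/2$, and sets $U_1,\dots,U_K$ containing none of them. Suppose every $(e_j,U_j)$-perturbation has $\Sigma=O(\gamma)$. An algorithm that learns the mixture and all $K$ perturbations needs $\Omega(N\ln(K/\delta)/(\epsilon^2\gamma))$ cascades.*

*Proof.* Number the mixtures $0,\dots,K$, with $0$ the original. The larger weight of $e_j$ in mixture $j$ differs from its value in every other mixture by
$$\frac\mu2\cdot\frac\theta{1+\theta}\ge2\epsilon.$$
So the events $\mathcal A_j$ that the output is correct for mixture $j$ are disjoint. Under mixture $0$, some $\mathcal A_j$ with $j\ge1$ has probability at most $\delta/K$. Under mixture $j$, it has probability at least $1-\delta$. With $M$ cascades, the data processing inequality gives
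$$M\cdot\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\ln(K/\delta)-\ln2\ge\tfrac14\ln(K/\delta).$$
Now apply Lemma 5. ∎

### B.2 Undirected lower bound

We prove Theorem 3(1). Here $L=\ln(e/\Delta)\le\sqrt N$.

**The term $1/(\Delta^4L)$.** Join each $i\in\mathbb Z_N$ to $i\pm1$ and $i\pm2$. The distance between two edges is the least distance between their endpoints. Put $r=\lceil3L\rceil$, and choose a maximal set of *big* edges $e_1,\dots,e_K$ at pairwise distance greater than $2r$. Then $K\ge1$ and $K=\Omega(N/r)=\Omega(\sqrt N)$, so $\ln(K/\delta)=\Omega(\ell)$.

Give every edge mean $\mu$. Give the big edges gap $\mu/2$, and the remaining *small* edges gap $\Delta/2$. Let $U_j$ consist of the $O(r)$ small edges within distance $r$ of $e_j$. In this mixture and its perturbations, all weights lie in $[\mu/2,3\mu/2]$ and all gaps are at least $\Delta/2$. So all of them are admissible.

Fix $j$ and an affected set $S\subseteq J$. It meets $U_j\cup\{e_j\}$, so $\omega$ infects one of $O(r)$ fixed nodes. If $S$ contains two small edges, then $|y_S|=O(\Delta^2)$. Otherwise one of the following holds:

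- $S$ contains two big edges.
- $S=\{e_j,f\}$ with $f$ small and $f\notin U_j$.
- $S=\{e_i,f\}$ with $i\ne j$ and $f\in U_j$.

In each case $J$ contains two edges at distance at least $r$. Each has an infected endpoint, so $k\ge r$.

Thus $Y^2\le O(\Delta^4)+\mathbf 1\{k\ge r\}$. The second part of Lemma 5 gives
$$\Sigma=O\big(r(\Delta^4+4^{-r})\big)=O(\Delta^4L),$$
and Lemma 6 yields the first term.

**The term $1/(\Delta p_{\min})$.** Write $p=p_{\min}$. If $p>\Delta$, the first term is the larger one, so assume $p\le\Delta$.

Let $K=\lfloor N/3\rfloor$. Take a path on $N-2K$ nodes, called the *spine*, whose edges have weight $p$ in $G_1$ and zero in $G_2$. At each of $K$ spine nodes $v_j$, attach a path $v_j,a_j,b_j$ with two edges:

- $g_j=\{v_j,a_j\}$, with mean $2\Delta$ and gap $\Delta/2$;
- $e_j=\{a_j,b_j\}$, with mean $\mu$ and gap $\mu/2$.

Set $U_j=\{g_j\}$. The mixture and its perturbations satisfy Conditions 1 and 2, and all their nonzero weights are at least $p$.

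An affected set contains exactly one of $e_j,g_j$, and at least one other edge. So $Y(\omega)>0$ implies that $v_j$ is infected. There are three cases.

- *No spine edge at $v_j$ is in $\Lambda$.* The cascade stays in $\{v_j,a_j,b_j\}$. Every affected set then contains an unsuccessful spine edge, so $\kappa Y^2\le p^2$.
- *A spine edge at $v_j$ and $g_j$ are both in $\Lambda$.* Then $\kappa=O(\Delta p)$ and $Y\le1$.
- *A spine edge at $v_j$ is in $\Lambda$, but $g_j$ is not.* Then $e_j\notin J$, so every affected set contains the unsuccessful edge $g_j$. Hence $\kappa=O(p)$ and $Y\le\Delta$.

In every case $\kappa Y^2=O(\Delta p)$. So $\Sigma=O(\Delta p)$, and Lemma 6 yields the second term. ∎

### B.3 Directed lower bound

We prove Theorem 3(2). For $i$ modulo $\lfloor N/3\rfloor$, take the arcs $a_i\to v_i$, $a_i\to v_{i+1}$ and $v_i\to b_i$. Leave any remaining nodes isolated. This graph has no triangle, each $a_i$ is rich, and $H$ is a cycle.

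Assign weights and perturbations as in the first construction of Section B.2, using undirected distances and $r=5$. All these mixtures lie in $\mathcal D(G)$, and $K=\Omega(N)$. Every cascade has $k\le4$, so the case $k\ge r$ never occurs. Hence $\Sigma=O(\Delta^4)$, and Lemma 6 completes the proof. ∎

## Appendix C. Directed Graphs

Assume that $G$ has no closed triangle. Write $\Gamma(a)$ for the set of out-neighbors of $a$.

### C.1 Structures

Call a pair of distinct arcs *measurable* if it has one of the four forms below. Each form uses cascades with source $a$. The shortest-path observation of Section 4.2.2 holds for directed paths as well.

**(a)** $e$ and $f$ both leave $a$. Then $d_ed_f=\mathbb E[x_ex_f]-m_em_f$.

**(b)** $e=(a,u)$ and $f=(u,b)$, with $b\notin\Gamma(a)\cup\{a\}$. These form a shortest path, so $x_ex_f$ is observed and the same formula holds.

**(c)** $e=(a,v)$ and $f=(u,b)$, where $a\to u$ and the nodes $a,u,v,b$ are distinct. Let $\mathcal B$ be the event that $a$ infects $u$ but not $b$ in the first step. It has probability at least $\beta^2/2$, and it forces $f$ to be tested. Given $z$, it is independent of $(x_e,x_f)$. Hence
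$$d_ed_f=\mathbb E[(x_e-m_e)(x_f-m_f)\mid\mathcal B].$$

**(d)** $e$ and $g$ are the first and last arcs of a shortest path $e,f,g$ from $a$. Then
$$\mathbb E[x_ex_f(x_g-m_g)]=m_f\,d_ed_g+m_e\,d_fd_g.$$
Form (b) gives $d_fd_g$, and $m_f\ge\beta/2$, so this determines $d_ed_g$.

In each form, the product is a fixed rational function of $O(1)$ observable probabilities, conditional on sources. Its denominator is at least $\beta^2/2$. Sufficiently small errors $t$ in these probabilities therefore cause error $O_\beta(t)$ in the product.

Let $\mathcal M$ be the graph whose vertices are the arcs of $G$ and whose edges are the measurable pairs.

**Lemma 7.** *Every rich node $a$ has an outgoing arc that lies in a triangle of $\mathcal M$.*

*Proof.* If $|\Gamma(a)|\ge3$, use (a) three times.

If $\Gamma(a)=\{u,v\}$, then one of these nodes, say $u$, has an out-neighbor $b\notin\{a,u,v\}$. The arcs $(a,v),(a,u),(u,b)$ form a triangle by (a), (b) and (c).

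Finally, let $\Gamma(a)=\{u\}$. If $u$ has two out-neighbors other than $a$, use (b) twice and (a) once. Otherwise it has exactly one, say $b$, and $b$ has an out-neighbor $v\notin\{a,u\}$. Then $a,u,b,v$ is a shortest path, and we use (b) twice and (d) once. ∎

**Lemma 8.** *If $a\to u\to b$ with $b\ne a$, then some arc leaving $a$ and some arc leaving $u$ are at distance at most two in $\mathcal M$.*

*Proof.* If $b\notin\Gamma(a)$, use (b). If $a$ has an out-neighbor outside $\{u,b\}$, use (c). So assume $\Gamma(a)=\{u,b\}$.

If $u$ has an out-neighbor outside $\{a,b\}$, use (b). Otherwise, since $\{a,u,b\}$ is not a closed triangle, $b$ has an out-neighbor $v$ outside this set. By (b), the arc $(b,v)$ is adjacent in $\mathcal M$ to both $(a,b)$ and $(u,b)$. ∎

**Lemma 9.** *Each component of the subgraph of $H$ induced by poor nodes is a star, possibly a single node. Every node other than the center has exactly one outgoing arc in $G$, which leads to the center.*

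*Proof.* Say that $a$ *points to* $u$ if $a\to u\to b$ for some $b\ne a$. Suppose such an $a$ is poor. Then no arc leaves $\{a,u,b\}$. This set is not a closed triangle, so $a$ and $b$ are not adjacent. It follows that $\Gamma(a)=\{u\}$ and that $u$ points to no node.

So each poor node points to at most one node, and that node points to none. Every edge of $H$ arises from pointing, which proves the lemma. ∎

### C.2 Proof of Theorem 2

**Sufficiency.** Arcs with a common tail form a clique of $\mathcal M$. By Lemma 8 and Condition 3, $\mathcal M$ is connected. By Lemma 9, every node of $H$ is within distance three of a rich node. Lemmas 7 and 8 then place every arc $e$ within bounded distance of a triangle of $\mathcal M$.

So $e$ lies on a closed walk $e=e_0,e_1,\dots,e_{2t+1}=e$ of odd length, with $t=O(1)$. Along this walk,
$$d_e^2=\prod_{i=0}^{2t}(d_{e_i}d_{e_{i+1}})^{(-1)^i}.\tag{7}$$

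Draw $C_\beta N\ell/(\epsilon^2\Delta^4)$ cascades, for a large constant $C_\beta$. Apply Chernoff and Hoeffding bounds to the source counts and to the polynomially many probabilities above. With probability at least $1-\delta$, we recover $G$ and estimate every mean and every measurable product within $c\epsilon\Delta^2$.

Since $\Delta\le\beta$, every arc has $|d_e|\ge\Delta/2$. Each product therefore has relative error at most $4c\epsilon$. Formula (7) gives $|d_e|$ within $O(c\epsilon)$, and a spanning tree of $\mathcal M$ gives the signs up to a global one. For small $c$, all weights have error less than $\epsilon$. All steps take polynomial time.

**Necessity.** Start from the mixture with $m_e=1/2$ and $d_e=3\Delta/4$ on every arc. It lies in the interior of $\mathcal D(G)$.

Suppose $H$ is disconnected. If a node $u$ infected by $a$ tests an arc $(u,b)$, then $b\ne a$, so $a$ and $u$ are adjacent in $H$. Hence the tails of all arcs tested in one cascade lie in one component of $H$. Negate $d_e$ on all arcs whose tails lie in a fixed component. By (6), the cascade distribution is unchanged. Some gaps have changed sign and others have not, so this is not an exchange of the two graphs.

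Suppose instead that $H$ is connected and all nodes are poor. By Lemma 9, $H$ is a star with some center $u$, and every arc of $G$ is incident to $u$. Fix $b\in\Gamma(u)$. A cascade from a non-sink stays within a set of at most three nodes that contains $u$ and $b$. It tests at most one arc between any two nodes. So it tests at most one arc between $u$ and $b$, and at most one other arc.

Multiply the gaps of the arcs between $u$ and $b$ by $t$, and divide all other gaps by $t$. By (6), the distribution is unchanged. For $t\ne1$ close to $1$, this gives a mixture in $\mathcal D(G)$ that is neither the original nor its exchange. ∎
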